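# Sharp Complexity of the Barzilai–Borwein and Function-Value Steplengths with Monotone Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient descent with monotone Armijo backtracking, with constant $0\le\alpha\le1/4$, on smooth strongly convex functions of large condition number $\kappa$ and unrestricted dimension. The trial steplengths of Andrei, of Barzilai and Borwein, and of Dai, Yuan and Yuan belong to a one-parameter family whose members coincide on quadratics. We determine the worst-case number of iterations of every member, jointly in $\kappa$, $\alpha$ and the accuracy, up to constants depending on the member and on the backtracking factor. Three classes occur, according to the sign with which the function values enter. For $\alpha=0$ they need order $\kappa\ln\kappa$, order $\kappa^{3/2}$, and unboundedly many iterations per digit. We also show that Andrei's steplength is optimal, up to a constant, among all deterministic rules that propose the Barzilai–Borwein steplength whenever the data of the last step fit a quadratic.

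**Keywords:** gradient descent methods, Barzilai–Borwein method, backtracking, lower bounds

## 1. Introduction

Barzilai and Borwein [3] compute the steplength from the gradients at two successive points (BB). Dai, Yuan and Yuan [6] and Andrei [2] also use the two function values, in different ways. Andrei's estimate reappears in Stanimirović and Miladinović [10]. In [2] it supplies the first trial of a monotone backtracking search with Armijo constant $\alpha=10^{-4}$, and the resulting algorithm (NA) takes fewer iterations than BB on most of the test problems. The convergence proof in [2], like the standard one in [4, Section 9.3], gives $O((\kappa/\alpha)\ln(1/\varepsilon))$ iterations for relative accuracy $\varepsilon$. That argument applies equally to all three steplengths, so it cannot distinguish them.

Sharp results are known in neighbouring settings. De Klerk, Glineur and Taylor [7] found the worst-case rate for exact line search. For BB without line search, Yang and Yuan [12], improving on Li and Sun [9], found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ on quadratics and near a nondegenerate minimizer. Globally that method may cycle [5]. These results do not compare the three steplengths, which are identical on quadratics.

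This paper answers two questions: what is gained by using function values as in NA, and can another formula gain more? Put
$$\beta=\alpha\ln^3\kappa,\qquad \nu=\min\{\kappa^{1/2},\alpha^{-1/3},\beta^{-1/2}\},$$
with $1/0=\infty$. Let $\kappa$ be large, $0\le\alpha\le1/4$, and the dimension unrestricted. With monotone backtracking, we prove that BB needs order $\kappa(1+\nu)$ iterations per digit in the worst case. Moving the curvature estimate any fixed part of the way towards that of NA lowers this to $\kappa\ln(2+\nu)$. Moving it towards that of [6] raises it to $\kappa(1+1/\beta)$. Moreover, $\kappa\ln(2+\nu)$ is a lower bound for every deterministic rule that agrees with BB after each step whose data fit a quadratic, whatever it does after other steps.

Some tools are borrowed. Lemma 1 adapts the last-iterate inequality of Zamani and Glineur [13, Lemma 2.1]. Lemma 3 is a convenient form of smooth convex interpolation [11]. Opening a new coordinate at each step is familiar from last-iterate lower bounds [8, 13], and our dyadic arrangement of long steps resembles the silver schedule [1].

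Section 2 gives the algorithms and the upper bounds. Section 3 constructs the slow examples. Section 4 compares the methods.

## 2. The Two-Point Algorithms and Their Upper Bounds

Let $f$ be twice continuously differentiable, with $mI\preceq\nabla^2f\preceq MI$, $M\ge1$ and $\kappa=M/m$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and
$$D(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x).$$
Fix $s\in(0,1)$, $\alpha\in[0,1/4]$ and $\omega\in[-1,1]$.

**Two-Point Algorithm TP($\omega$)**

*Step 1.* Choose $x_0$. Put $\bar t_0=1$ and $k=0$.

*Step 2.* Let $t_k$ be the first of $\bar t_k,s\bar t_k,s^2\bar t_k,\dots$ such that $x_{k+1}=x_k-t_kg_k$ satisfies
$$\delta_k:=f_k-f_{k+1}\ge\alpha t_k\|g_k\|^2.\tag{1}$$

*Step 3.* Put $\bar t_{k+1}=1/\gamma_{k+1}$, where
$$\gamma_{k+1}=\frac{(1+\omega)D(x_{k+1},x_k)+(1-\omega)D(x_k,x_{k+1})}{\|x_{k+1}-x_k\|^2}.$$
Increase $k$ and return to Step 2.

The choice $\omega=1$ is NA, $\omega=0$ is BB, and $\omega=-1$ uses the quadratic interpolation formula of [6].

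Put $\rho_k=\delta_k/(t_k\|g_k\|^2)$ and $q_k=-g_{k+1}^Tg_k/\|g_k\|^2$. The two values of $D$ in Step 3 are $1-\rho_k$ and $\rho_k+q_k$, each multiplied by $t_k\|g_k\|^2$. Therefore
$$t_k/\bar t_{k+1}=(1+\omega)(1-\rho_k)+(1-\omega)(\rho_k+q_k).\tag{2}$$

Let $\mathcal N(\kappa,\alpha,\varepsilon)$ be the supremum, over all dimensions, all such $f$ and all $x_0$, of the first $k$ with $f_k-f^*\le\varepsilon(f_0-f^*)$. Throughout, $0<\varepsilon\le1/2$ and $\kappa\ge\kappa_0$. The threshold $\kappa_0$, the positive constants $c$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $s$ and $\omega$.

Since $\gamma_k\le M$ and every $t\le1/M$ satisfies (1), we have $t_k\ge h:=s/M$. Strong convexity and (1) give $t_k\le2/m$.

A *stage* is a sequence of consecutive steps, renumbered $0,\dots,N-1$, with $f_N-f^*\ge\Delta/2$, where $\Delta=f_0-f^*$. It suffices to bound the length of a stage. Within a stage $\|g_k\|^2\ge m\Delta$. Hence $r_k=t_k/h$ and $d_k=\delta_k/(m\Delta h)$ satisfy
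$$1\le r_k\le 2\kappa/s,\qquad d_k\ge\rho_kr_k\ge\alpha r_k,\qquad \sum_kd_k\le\kappa/(2s).\tag{3}$$

**Lemma 1.** *Let $\alpha>0$, let $j\le k$ be steps of a stage, and let $0<w_j\le\dots\le w_k$. If $0<S\le\sum_{i=j}^k w_ir_i$ and $sS\le4\kappa w_j$, then*
$$\frac{S^2}8\le\frac1\alpha\sum_{i=j}^kw_i^2r_id_i+2S\sum_{i=j}^kw_id_i.$$

**Proof.** Put $w_{j-1}=mhS/4\le w_j$. For $j\le l\le k+1$ let
$$y_l=w_{j-1}(x_l-x^*)+\sum_{j\le i<l}(w_i-w_{i-1})(x_l-x_i).$$
Then $y_{l+1}=y_l-w_lt_lg_l$. Convexity gives, for $l\le k$,
$$g_l^Ty_l\ge Y:=w_{j-1}\Delta/2-\sum_{i=j}^kw_i\delta_i.$$
Expand $\|y_{k+1}\|^2\ge0$, using (1) and $\|x_j-x^*\|^2\le2\Delta/m$. If $Y\ge0$ we obtain
$$2YhS\le\frac{2\Delta}m w_{j-1}^2+\frac1\alpha\sum_{i=j}^k w_i^2t_i\delta_i,$$
and for $Y<0$ this is trivial. Division by $m\Delta h^2$ gives the claim. ■

**Lemma 2.** *If $\alpha>0$, a stage with $N\ge\kappa$ satisfies $\sum_k\min\{r_k,\kappa^{1/8}\}=O(\kappa(1+1/\beta))$.*

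**Proof.** Put $G(u)=\sum_k\min\{r_k,u\}$ and $d=\sum_kd_k$. Suppose that $\kappa^{1/8}\le u<v\le\kappa^{1/4}$ and $G(v)\le2G(u)$. With $G=G(u)\ge\kappa$ and $J=\ln(v/u)$, we claim that
$$d\ge cG\min\{1,\alpha J^3\}.\tag{4}$$
For $J<16$ this follows from (3). Otherwise let $\lambda=J/16$, and divide $[0,G]$ into consecutive intervals $I_k$ of lengths $\min\{r_k,u\}$, with left endpoints $\tau_k$.

Consider the pairs $\sigma<\tau$ in $[0,G]$ with $\lambda u\le\tau-\sigma\le\lambda v$, under the measure $d\sigma\,d\tau/(\tau-\sigma)$. Their measure is at least $(G-\lambda v)J\ge GJ/2$. Call such a pair *good* if $\lambda r_k\le\tau-\sigma$ whenever $I_k$ meets $[\sigma,\tau]$.

For a given difference $\ell=\tau-\sigma$, the interval $I_k$ meets $[\sigma,\tau]$ for a set of $\tau$ of length at most $2\ell$. So step $k$ spoils a measure of at most $2\lambda\min\{r_k,v\}$, and all steps together spoil at most $GJ/4$. The function
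$$S(\tau)=\frac12\int_{(\sigma,\tau)\text{ good}}\frac{d\sigma}{\tau-\sigma}$$
therefore satisfies $S\le J/2$ and $\int S\,d\tau\ge GJ/8$.

Let $\tau\in I_k$ with $S(\tau)>0$, and let $I_j$ be the first interval containing a $\sigma$ with $(\sigma,\tau)$ good. For $j\le i\le k$ put
$$w_i(\tau)=1/\max\{\tau-\tau_i,\lambda u,\lambda r_i,\dots,\lambda r_k\},$$
and put $w_i(\tau)=0$ in all other cases. These weights are nondecreasing for $j\le i\le k$. If $\sigma\in I_i$ and $(\sigma,\tau)$ is good, then $1/w_i\le2(\tau-\sigma)$. Thus $S\le\sum w_ir_i$ and $1/w_j\le2\lambda v$. For large $\kappa$ Lemma 1 applies and gives
$$S\le\Big(\frac8\alpha\sum_iw_i^2r_id_i\Big)^{1/2}+16\sum_iw_id_i.$$
We have $\int w_i^2\,d\tau\le2/(\lambda r_i)$ and $\int w_i\,d\tau\le1+\ln(2v/u)\le2J$. Integration and the Cauchy–Schwarz inequality yield
$$GJ/8\le16\sqrt{Gd/(\alpha J)}+32Jd,$$
which proves (4).

Now cut $[\kappa^{1/8},\kappa^{1/4}]$ where $G(\cdot)$ first reaches $2^bG(\kappa^{1/8})$, for $b=0,1,\dots$. The logarithmic lengths $J_b$ of the pieces sum to $(\ln\kappa)/8$, so $J_b\ge c2^{-b/3}\ln\kappa$ for some $b$. On that piece (4) gives $d\ge cG(\kappa^{1/8})\min\{1,\beta\}$. The lemma follows from (3). ■

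**Theorem 1.** *For TP($\omega$), the ratio $\mathcal N/(\kappa\ln(1/\varepsilon))$ is $O(\ln(2+\nu))$ if $\omega>0$, is $O(1+\nu)$ if $\omega=0$, and is $O(1+1/\beta)$ if $\omega<0$.*

**Proof.** We bound the length $N$ of a stage and may assume $N\ge\kappa$. The last assertion is immediate from Lemma 2.

*The case $\omega>0$.* Call a step *poor* if $\rho_k<\omega/4$. By (3) only $O(\kappa)$ steps are not poor, so the poor steps form $O(\kappa)$ runs. After a poor step, (2) gives $r_{k+1}\le r_k/(1+\omega/2)$. Hence each run has $O(\ln(2+X))$ steps with $r_k\le X$.

Taking $X=2\kappa/s$ gives $N=O(\kappa\ln\kappa)$. If $X=1+1/\beta\le\kappa^{1/8}$, then only $O(\kappa)$ steps have $r_k>X$, by Lemma 2. Thus $N=O(\kappa\ln(2+\min\{\kappa,1/\beta\}))$. Since $\alpha\le\beta$, this is $O(\kappa\ln(2+\nu))$.

*The case $\omega=0$.* Now call a step poor if $\rho_kr_k<1/4$. Again there are $O(\kappa)$ other steps and $O(\kappa)$ runs. The quantity $D(x_k,x_{k+1})$ is at least $\|g_{k+1}-g_k\|^2/(2M)$ and at least $m\|x_{k+1}-x_k\|^2/2$. For a poor step this gives
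$$\tfrac14+r_kq_k>\tfrac12(1+q_k)^2,\qquad \tfrac14+r_kq_k>\frac{sr_k^2}{2\kappa}.$$
The first inequality excludes $q_k\le0$, because $r_k\ge1$, and then gives $r_kq_k>1/4$. The second now gives $q_k>sr_k/(4\kappa)$. As $r_{k+1}\le r_k/(1+q_k)$, we get
$$r_{k+1}\le r_k-\frac15,\qquad \frac1{r_{k+1}}\ge\frac1{r_k}+\frac s{4\kappa}.\tag{5}$$

Among $3n$ consecutive poor steps, the middle $n$ satisfy $n/5\le r_i\le4\kappa/(sn)$. Hence runs have length $O(\sqrt\kappa)$, and $N=O(\kappa^{3/2})$.

If $\alpha>0$, apply Lemma 1 to these middle steps with $w_i=1/r_i$ and $S=n$. It gives
$$\sum d_i\ge\frac{n^3}{40(1/\alpha+2n)}.$$
For $n=\lceil\alpha^{-1/3}\rceil$, any $3n$ consecutive steps therefore have $\sum d_i\ge1/120$, whether or not they are all poor. So $N=O(\kappa\alpha^{-1/3})$.

Finally, let $X=(1+1/\beta)^{1/2}$. If $X\le\kappa^{1/8}$, there are $O(\kappa X)$ steps with $r_k>X$ by Lemma 2, and $O(\kappa X)$ others by (5). If $X>\kappa^{1/8}$, then $\alpha\le2\kappa^{-1/4}$, so $\alpha^{-1/3}=O(X)$. In both cases $N=O(\kappa X)$. The three bounds together give $N=O(\kappa(1+\nu))$. ■

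## 3. Slow Examples

Call a step *quadratic* if $D(x_{k+1},x_k)=D(x_k,x_{k+1})>0$, so that $q_k=1-2\rho_k$. Exactly in this case the two values and the two gradients are those of a strictly convex quadratic function.

A *consistent rule* replaces Step 3 by any positive function $\bar t_{k+1}$ of $(x_i,f_i,g_i)_{i\le k+1}$ which, after a quadratic step, equals the BB steplength $t_k/(1+q_k)$. It may be discontinuous and may depend on $\kappa$, $\alpha$ and $s$. Every TP($\omega$) is consistent. So is every two-point formula that reduces to BB on quadratics.

We prescribe triples $P=(x_P,f_P,g_P)$ and interpolate afterwards. Write $D(Q,P)=f_Q-f_P-g_P^T(x_Q-x_P)$.

**Lemma 3.** *Let $0<c_0,\eta\le1$. Suppose that finitely many triples with distinct points satisfy, for all $P,Q$,*
$$D(Q,P)\ge c_0\big(\|x_Q-x_P\|^2+\eta\|g_Q-g_P\|^2\big).\tag{6}$$
*Then they are interpolated by a $C^\infty$ function with $m=c_0$ and $M=4/(c_0\eta)$.*

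**Proof.** Subtract $c_0\|x\|^2/2$ from the data, obtaining $\tilde f_P$, $\tilde g_P$ and $\tilde D$. With $L=3/(c_0\eta)$ we have $\tilde D(Q,P)>\|\tilde g_Q-\tilde g_P\|^2/(2L)$ for $P\ne Q$. The Moreau envelope
$$F(x)=\min_y\Big\{\max_P\Big[\tilde f_P+\tilde g_P^T(y-x_P)+\frac{\|\tilde g_P\|^2}{2L}\Big]+\frac L2\|x-y\|^2\Big\}$$
is convex with $L$-Lipschitz gradient. At $y=x_P-\tilde g_P/L$ only the index $P$ attains the maximum. Hence $F(x)=\tilde f_P+\tilde g_P^T(x-x_P)$ near $x_P$. Convolve $F$ with an even mollifier of small support and add $c_0\|x\|^2/2$. ■

Two devices control the backtracking.

- To *cut at $T$* means to take the largest $t=s^p\bar t\le T$, with $p\ge0$ an integer, and to give the new point the value that makes (1) an equality. Then $t\ge\min\{\bar t,sT\}$. For a strictly convex interpolant all longer trials fail (1), so Step 2 returns $t$.
- A quadratic step with $q\le0$ has $\rho\ge1/2$, so it satisfies (1).

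The next lemma restores the trial steplength to 1 at a small cost.

**Lemma 4 (reset).** *Let $v\perp g$ with $\|v\|=\|g\|>0$, and let $\eta$ be sufficiently small in terms of $s$. Suppose that a consistent rule arrives at $x$ and receives the gradient $g+4v$. In at most four steps it can be led to a point with gradient $(1-O(\eta))g$ and trial steplength 1. The value decreases by $O(\eta\|g\|^2)$. Each point visited has the form $x-\sigma g+O(\eta)v$ with $0\le\sigma=O(\eta)$, and has gradient $(1-O(\eta))g+O(1)v$. These triples satisfy (6) with $c_0$ depending only on $s$.*

**Proof.** By scaling, take $\|g\|=1$. We choose the values so that every step is quadratic. Put $A=2(1-\alpha)\in[3/2,2]$ and $B=(17A-16)/4$. Then $B\ge19/8$ and $B/A\le9/4$.

First suppose that the incoming trial is at least $\eta$. Cut at $\eta$, obtaining $t\in(s\eta,\eta]$, and prescribe:

| point | gradient | next trial |
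|---|---|---|
| $z_0=x$ | $g+4v$ | cut to $t$ |
| $z_1=z_0-t(g+4v)$ | $g-Bv$ | $t/A$ |
| $z_2=z_1-(t/A)(g-Bv)$ | $g$ | $t'=(1+B^{-2})t/A\in[t/2,t]$ |
| $z_3=z_2-t'g$ | $(1-t')g$ | $1$ |

The first step has $q=1-2\alpha$, so $\rho=\alpha$, as the cut requires. The other two have $q<0$ and are accepted.

Both values of $D/t$ equal $2(4+B)$ for the pair $z_0,z_1$, and both equal $B^2/(2A)$ for the pair $z_1,z_2$. Also
$$\frac{D(z_0,z_2)}t=8-2B+\frac{B^2}{2A}\ge4,\qquad \frac{D(z_2,z_0)}t=8+2B-\frac BA\Big(4+\frac B2\Big)\ge\frac{7B}8-1.$$
So all six values of $D$ are at least $t$. Replacing $z_2$ by $z_3$ changes them by $O(\eta^2)$. This gives (6) for these pairs. The pair $z_2,z_3$ fits a quadratic with Hessian $I$, so it also satisfies (6).

If the incoming trial is $\bar t<\eta$, accept it and multiply the gradient by $1-\bar t$. This pair again fits the Hessian $I$, and the next trial is 1. Continue as above from the new point $z_0$, with $g$ and $v$ multiplied by $1-\bar t$. In any pair with $z_1$, $z_2$ or $z_3$, replacing $z_0$ by $x$ lowers $D$ by at most $O(\eta^2)$. ■

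**Example 1.** We show that every consistent rule has $\mathcal N\ge c\kappa\ln(1/\varepsilon)$.

Start with $z_0,z_1,z_2$ as above and $\|g\|=1$, but give $z_2$ the gradient $g+e$, where $e$ is a unit vector orthogonal to $g$ and $v$. This changes neither the six values of $D$ nor $t'$. With $\xi=g^T(x-z_2)$, $y=e^T(x-z_2)$ and $L=2/t'-1$, put
$$\Phi(x)=f(z_2)+\xi+\xi^2/2+y+Ly^2/2.$$
A step of length $t'$ on $\Phi$ multiplies the two gradient components by $1-t'$ and $-(1-t')$. It is quadratic with $q=0$, so the rule keeps the steplength $t'$. Take as many of these steps as needed, and add their limit, with zero gradient, to the data.

The triples taken from $\Phi$ satisfy (6) among themselves. For such a triple $Q$ and $i=0,1$,
$$D(Q,z_i)\ge t-\frac1{2L}+\frac{\xi_Q^2}2,\qquad D(z_i,Q)\ge t-O(\eta^2)+\frac{(\xi_Q-\xi_{z_i})^2}2.$$
Since $1/(2L)\le t/2$ and $y_Q=O(\eta)$, (6) holds for all pairs. The error at $z_2$ is at least $1/2$, the first two steps remove $O(\eta)$, and each later step multiplies the error by $(1-t')^2$. Lemma 3 with $\eta\asymp1/\kappa$ gives the claim.

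**Example 2.** We treat three cases together:

- (A) TP($\omega$) with $\omega<0$;
- (B) TP(0);
- (C) an arbitrary consistent rule.

Let $K$ be a sufficiently large constant. In this example and in Lemma 5, the constants in $O(\cdot)$ and $\asymp$, and the constants $c$, do not depend on $K$. Take integers $J\ge0$ and $n\ge1$, with $n=1$ in case A. Let $\Lambda$ equal $1$, $n$, $16^n$ in the three cases. Assume
$$\alpha\big((J+1)^3+\Lambda\big)\le K^{-4}\Lambda^{-2},\qquad\text{and in case C also }\Lambda\le2^J.\tag{7}$$
Put
$$U=K^{-3}2^{-J},\qquad\eta=K^{-7}U\Lambda^{-2},\qquad\varphi_l=\frac1{J+1}+2^{-l/4}+2^{-(J-l)/4}\quad(0\le l\le J).$$

*The tree.* In a complete binary tree of height $J$, give each node of height $l$ the nominal steplength $T=\varphi_l2^lU$ and the amplitude $a=K\varphi_l^{-3/2}$. From one height to the next, $T$ grows by a factor between 1 and 4. Modify the tree as follows.

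- (A) Fix an integer $p\ge1$ with $4^{-1/p}\ge1+\omega/2$. Replace each node of height $l\ge1$ by a path of $p$ nodes, all assigned that height and amplitude. Along the path, $T$ rises to $\varphi_l2^lU$ from its value at height $l-1$ in $p$ equal ratios.
- (B) Give each leaf $n+1$ children. The first has $(T,a)=(U,K)$ and the others have $(U/n,K\sqrt n)$.
- (C) Hang below each leaf a path of $n+1$ nodes with $(T,a)=(2^{-j}U,4^jK)$, where $j=0,\dots,n$ from the bottom.

The $n+1$ nodes added below one leaf form a *run*. In cases B and C, every node except the last $n$ of each run is a *reset node*. Case A has no resets. Finally add a root above the top node, with the same $T\asymp K^{-3}$. It is a reset node in cases B and C. Its amplitude is chosen below and will satisfy $a^2\asymp K^3$.

Number the nodes $0,\dots,R$ in post-order. Let $W_i$ be the sum of $T$ over the subtree of $i$. Let $S_k$ be the set of nodes $i<k$ whose parent $i'$ satisfies $i'\ge k$. The subtrees of these nodes partition $\{0,\dots,k-1\}$. With orthonormal vectors $z,e_0,\dots,e_R$, put
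$$b_i=\frac{64W_i}{sT_ia_i},\qquad p_k=\sum_{i\in S_k}b_ie_i,\qquad g_k=z+p_k+\zeta_ke_{k-1}-a_ke_k.$$
Here $\zeta_k=0$, except at the last $n$ nodes of each run in case C. Indices now refer to nodes rather than iterations.

We shall use the estimates
$$\|p_k\|=O(1/K),\qquad b_iW_{i'}=O(K^{-2})T_ia_i,\qquad W_R=O(K^{-3}),\tag{8}$$
$$T_ka_k^2=O(1/K)\ \ (k<R),\qquad \sum_kT_ka_k^2=O\big((J+1)^3+\Lambda\big),\qquad\alpha a_k^2=O(1/K),\tag{9}$$
$$\eta a_k^2=O(K^{-4})\min\{T_{k-1},T_k\},\qquad\sum_{\text{reset nodes}}\eta a_k^2=O(K^{-4}\Lambda^{-2}),\tag{10}$$
where $T_{-1}$ is omitted.

For (8), note that $\sum\varphi_l\le14$. At height $l$ we therefore have $W=O(2^lU)$, $Ta\asymp K2^lU\varphi_l^{-1/2}$ and $b^2=O(\varphi_l/K^2)$. The set $S_k$ has at most two nodes of each height and meets at most one run. In a run, $b=O(1/a)$ in case B and $b=O(2^{-j}/K)$ in case C.

For (9) and (10), use (7) and $\varphi_l^{-1}\le\min\{J+1,2^{l/4},2^{(J-l)/4}\}$. There are $O(2^{J-l})$ nodes of height $l$. They satisfy
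$$Ta^2\le K^{-1}2^{l-J}\varphi_l^{-2},\qquad a^2\le K^22^{3l/4}=O(K^2T/U),$$
and $T_{k-1}\asymp T_k$ if $l\ge1$. Every node has $T\ge U/\Lambda$. In a run, $a^2\le K^2\Lambda$ and $\sum Ta^2=O(K^2U\Lambda)$, with $Ta^2=K^2U$ in case B.

*One block of iterations.* Write $H=f-\|x\|^2/2$. The block starts at $x_0=z$, with a value such that $|H(z)|\le K^{-6}$.

At a reset node, apply Lemma 4 at $x_k$ with $g=g_k$ and a new orthogonal vector $v_k$. At any other node, give $x_k$ the gradient $g_k$. In both cases the current gradient is then $\lambda g_k$ with $\lambda=1-O(\eta)$. Cut at $T_k$, obtaining a steplength $t_k'$ and the point $x_{k+1}$. Let $t_k=t_k'+O(\eta)$ be the total coefficient of $-g_k$ in $x_{k+1}-x_k$.

The next block starts at $z'=x_{R+1}$. It uses new orthogonal directions, and all its vectors are scaled by $\|z'\|$.

We claim that
$$sT_k/2\le t_k\le2T_k.\tag{11}$$
At a reset node this holds because the trial is 1. For the other nodes we argue by cases. If a nonpositive $\gamma$ arose during the construction we would use the trial 1; Lemma 5 shows that this never happens.

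In cases A and B we have $g_{k+1}^Tg_k\ge-b_ka_k$ for $k<R$, so the step to $x_{k+1}$ has $q\le2b_k/a_k$.

In case B these bounds sum to $O(K^{-2})$ along a run. By (2), the trials lose a total factor of at most 2. Since $T$ is nonincreasing along the run, (11) follows.

In case A these bounds are $O(K^{-2})$, and at the root $q=t_R-x_R^Tg_R/\|g_R\|^2\le t_R$. Hence (2) gives $t_k/\bar t_{k+1}\le1+\omega/2\le4^{-1/p}$. Since $T_{k+1}\le4^{1/p}T_k$, also between blocks, induction gives $t_k\ge sT_k$.

In case C, choose $\zeta_k$ so that the step into $x_k$ has $q=1-2\alpha$ and is therefore quadratic. The condition is
$$(b_{k-1}+\zeta_k)a_{k-1}=1+p_k^Tp_{k-1}+(1-2\alpha)\lambda\|g_{k-1}\|^2.$$
It gives $\zeta_k/a_{k-1}=1+\zeta_{k-1}^2/a_{k-1}^2+O(1/K)$. The amplitudes grow by the factor 4, so by induction $0\le\zeta_k\le\frac98a_{k-1}$. Consistency forces the trial $t'_{k-1}/(2-2\alpha)$, and (11) follows. Since $\alpha\le K^{-4}$, we also get $t_k\zeta_k\le\frac35t_{k-1}a_{k-1}$.

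In every case $\|g_k\|=O(a_k)$.

Let $X(\tau)$ be the polygonal path from $z$ that has velocity $-g_k$ during its $k$-th time interval, of length $t_k$. Apart from components along the $v_i$, a point $P$ of node $k$ equals $X(\tau_P)$, where $\tau_P$ is at most $O(\eta)$ after the start of that interval.

The coordinate $X_i=e_i^TX$ is zero before interval $i$, rises to $t_ia_i$, and is nonincreasing afterwards. It loses at most $\frac35t_ia_i$ through $\zeta_{i+1}$, and at most $2b_iW_{i'}$ through the $p_k$. By (8),
$$t_ia_i/3\le X_i\le t_ia_i\quad\text{after interval }i.\tag{12}$$
From (9), (10) and (12), every point of the nodes $0,\dots,R$ satisfies
$$H(P)=(1+O(1/K))\,\tau_P+O(K^{-6}).\tag{13}$$

It remains to choose $a_R$. The quantities $t_R'\asymp K^{-3}$, $H(x_R)\asymp K^{-3}$ and $x_R^Tg_R=1+O(1/K)$ do not depend on it. Define $a_R$ by
$$H(x_R)+t_R'\,x_R^Tg_R=\big(t_R'^2/2+\alpha t_R'\big)\|g_R\|^2.$$
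Then $a_R^2\asymp K^3$, as announced. Without a reset at the root, this equation says that $H(z')=0$. A reset changes $H(z')$ by $O(\eta a_R^2)=O(K^{-7})$. So $|H(z')|\le K^{-6}\|z'\|^2$, and the next block can start.

**Lemma 5.** *The triples of any finite number of blocks, together with $(0,0,0)$, have distinct points and satisfy (6), with $c_0$ depending only on $s$, $\omega$ and $K$.*

**Proof.** Pairs within one node are covered by Lemma 4. For all other pairs we find positive lower bounds for both values of $D$, which also shows that the points are distinct.

*Pairs in one block.* Let $P$ belong to node $k$ and $Q$ to node $j\ne k$. Let $\tau$ be the sum of $t_i$ over $\min\{j,k\}\le i<\max\{j,k\}$. By (9) and (10), the difference of the values and the contribution of $v_k$ are $O(\tau/K)$. Hence
$$D(Q,P)=(1-O(\eta))\,g_k^T\big(X(\tau_P)-X(\tau_Q)\big)+O(\tau/K).$$

If $j>k$, the direction $z$ contributes $\tau+O(\eta)$ to the inner product. The other contributions are nonnegative, by (12) and the monotonicity of the coordinates.

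If $j<k$, the directions $z$ and $e_k$ contribute $-\tau+O(\tau/K)$, and the term with $\zeta_k$ is nonnegative. The subtrees of the nodes $i\in S_k$ with $i\ge j$ cover $\{j,\dots,k-1\}$. By (11) and (12), these nodes contribute at least
$$\sum b_it_ia_i/4\ge8\sum W_i\ge4\tau.$$
For $i\in S_k$ with $i<j$ we have $\zeta_{i+1}=0$, because otherwise the parent of $i$ would be $i+1<k$. These coordinates move only through the vectors $p_l$, so together they contribute $O(\tau/K^2)$.

In both cases
$$D(Q,P)\ge\tau/2.\tag{14}$$
The argument for $j>k$ also covers $Q=z'$, with $j=R+1$.

Since $t_ia_i^2=O(1)$ and $\zeta_i\le a_i$, orthogonality gives $\|x_P-x_Q\|^2=O(\tau)$. By (10), $\eta\|g_P-g_Q\|^2=O(\tau)$. This proves (6).

*Pairs in different blocks.* Normalize the block of $P$ as above, and let $Q$ be in a later block or be the origin. The bracket in (6) is $O(1)$, so it suffices to bound both values of $D$ below by $cK^{-3}$.

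Project $x_Q$ onto the span of the directions used up to and including the block of $P$. The result is $\xi z'$ with $0\le\xi\le1$. By (13), $f_Q\ge\xi^2f(z')-O(K^{-6})$.

Let $\ell(x)=f_P+g_P^T(x-x_P)$. By (14), $\ell(z')\le f(z')-t_R/2$. Moreover $g_P^Tx_P\ge1-O(K^{-3})$, and both $f_P$ and $f(z')$ equal $\frac12+O(K^{-4})$. So $\ell(0)\le-f(z')+O(K^{-3})$. Therefore
$$\begin{aligned}D(Q,P)&=f_Q-\xi\ell(z')-(1-\xi)\ell(0)\\&\ge(1-\xi)^2f(z')+\xi t_R/2-O(K^{-3})(1-\xi)-O(K^{-6})\ \ge\ cK^{-3}.\end{aligned}$$

If $Q$ is the origin, then $D(P,Q)=f_P\ge1/4$. Otherwise let $y$ be the first point of the block of $Q$. Then $g_Q$ is $(1-O(\eta))y$ plus a vector orthogonal to $x_P-y$, and we already know that $D(y,Q)\ge0$. Using (13),
$$D(P,Q)\ge f_P-f(y)-y^T(x_P-y)-O(\eta)\ge\tfrac12\|x_P-y\|^2-O(K^{-6}).$$
The projection of $y$ is $\xi'z'$ with $0\le\xi'\le1$. If $\xi'\le1/2$, the $z$-coordinates of $x_P$ and $y$ differ by at least $1/3$. Otherwise their $e_R$-coordinates differ by at least $t_Ra_R/4\asymp K^{-3/2}$. Hence $D(P,Q)\ge cK^{-3}$. ■

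**Theorem 2.** *The ratio $\mathcal N/(\kappa\ln(1/\varepsilon))$ is at least*

- *(A) $c(1+1/\beta)$ for TP($\omega$) with $\omega<0$;*
- *(B) $c(1+\nu)$ for TP(0);*
- *(C) $c\ln(2+\nu)$ for every consistent rule.*

*These bounds hold already for $C^\infty$ functions. In (B) and (C), $c$ and $\kappa_0$ depend only on $s$.*

**Proof.** Fix $K$. By Lemmas 3 and 5, the data of Example 2 come from a $C^\infty$ function with $f^*=0$ and condition number at most $C_12^J\Lambda^2$, for a constant $C_1\ge1$. On this function the algorithm visits the prescribed points. We build one more block than we use.

Let $c_1$ be a small constant and then let $\nu_0$ be a large one. If $\nu<\nu_0$, then $1/\beta$ is bounded for large $\kappa$, and Example 1 proves all three assertions.

Let $\nu\ge\nu_0$. In case B take $n=\lfloor c_1\nu\rfloor$. In case C take the largest $n$ with $16^n\le(c_1\nu)^{1/2}$. In every case put
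$$J=\big\lfloor\log_2\big(\kappa/(C_1\Lambda^2)\big)\big\rfloor.$$
Since $\Lambda\le c_1\nu$, we have $1\le J+1\le2\ln\kappa$ and
$$\alpha\big((J+1)^3+\Lambda\big)\Lambda^2\le8\beta\Lambda^2+\alpha\Lambda^3\le8c_1^2+c_1^3.$$
In case C, $\Lambda^4\le c_1^2\kappa$ also gives $\Lambda\le2^J$. Thus (7) holds.

A block contains at least $n2^J\ge cn\kappa/\Lambda^2$ iterations. By (7), (9) and (10), it removes a fraction of the error that is at most $1/10$. This fraction is $O(\beta)$ in case A and $O(\Lambda^{-2})$ in cases B and C. So accuracy $\varepsilon$ requires at least $c\beta^{-1}\ln(1/\varepsilon)$ complete blocks in case A, and $c\Lambda^2\ln(1/\varepsilon)$ in cases B and C. Multiplying gives the three bounds. If $\alpha=0$ in case A, the value is constant through any number of blocks, and $\mathcal N=\infty$. ■

## 4. Comparison of the Algorithms

The bounds of Theorems 1 and 2 match. Table 1 collects them.

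**Table 1.** Exact order of $\mathcal N/\ln(1/\varepsilon)$, for fixed $s$ and $\omega$ and large $\kappa$.

| curvature estimate | $0\le\alpha\le1/4$ | $\alpha=1/\kappa$ | $\alpha=0$ |
|---|---|---|---|
| $0<\omega\le1$ (includes NA) | $\kappa\ln(2+\nu)$ | $\kappa\ln\kappa$ | $\kappa\ln\kappa$ |
| $\omega=0$ (BB) | $\kappa(1+\nu)$ | $\kappa^{4/3}$ | $\kappa^{3/2}$ |
| $-1\le\omega<0$ | $\kappa(1+1/\beta)$ | $\kappa^2/\ln^3\kappa$ | $\infty$ |
| best consistent rule | $\kappa\ln(2+\nu)$ | $\kappa\ln\kappa$ | $\kappa\ln\kappa$ |

Formula (2) explains the three classes. A step may bring almost no decrease and still end at a gradient almost orthogonal to it, which cannot happen on a quadratic. Then $t_k/\bar t_{k+1}$ is close to $1+\omega$. The next trial shrinks geometrically if $\omega>0$, barely changes if $\omega=0$, and grows if $\omega<0$.

Among two-point formulas that agree with BB on quadratics, BB itself is the only one that ignores function values. The second and fourth rows therefore measure what function values are worth in this class.

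The other device of [2], random relaxation, lies outside the class and avoids the logarithm. Replace the accepted step of any TP($\omega$) by $\theta_kt_k$, with $\theta_k$ independent and uniform on $(0,1)$. The decrease along the ray is concave and nonnegative on $[0,t_k]$, and it is at least $h\|g_k\|^2/2$ at $h$. Its mean is thus at least $h\|g_k\|^2/4$. So the expected error contracts by the factor $1-s/(2\kappa)$, independently of $\alpha$.

The separations concern the joint dependence on $\alpha$ and $\kappa$: once $\ln^3\kappa\ge1/\alpha$, all rows have order $\kappa$. The constants have not been optimized. The dimension of Example 2 grows with the number of iterations. We count iterations rather than rejected trials, and we make no claim about nonmonotone searches, such as the one used in [6].

## 5. Conclusion

With monotone backtracking on strongly convex functions in unrestricted dimension, steplengths that coincide on every quadratic fall into three worst-case classes. When the Armijo constant is polynomially small in $\kappa$, the BB steplength loses a power of $\kappa$, while Andrei's loses only a logarithm. This gives a rigorous sense in which NA improves on BB. No consistent rule can improve on the worst case of NA by more than a constant factor.
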